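# Towards Oracle-Free Node-Adaptive Filtering for Graph Anomaly Detection: A Sharp Separability Threshold under Arbitrary Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-adaptive filtering for graph anomaly detection is supported by a linear separability theorem of Liu et al. (2025) for the Anomalous Stochastic Block Model (ASBM). That theorem has two weaknesses: (1) an oracle must reveal which nodes are homophilic, and (2) it does not account for the effect of class imbalance, under which we show that it can fail. We construct a local, label-free representation that needs no oracle and is linearly separable whenever an explicit quantity $\Gamma$ is positive and a weak feature condition holds. When $\Gamma<0$, no method classifies all nodes. The result allows unknown degrees, a continuum of homophily levels, directed or undirected edges, and any number of anomalies from $1$ to $n/2$. For non-degenerate ASBMs, it lowers the required degree from $\omega(\log^2 n)$ to $O(\log n)$, and it needs no feature signal if the anomaly fraction vanishes. When a typical node has a bounded number of anomalous neighbors, the threshold involves a Poisson posterior mean and can be strictly harder to meet than the usual Chernoff–Hellinger condition.

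## 1 Introduction

Graph anomaly detection (GAD) looks for a few abnormal nodes, such as fraudulent accounts, in a large attributed network. Some nodes of such a network link mostly to their own class and others mostly to the opposite class, so a single graph filter does not suit all of them.

Liu et al. (2025), extending Han et al. (2024), formalize this in the ASBM. Their Theorem 1 applies a low-pass filter to homophilic nodes and a high-pass filter to heterophilic nodes, and asserts that the two classes become linearly separable. For $n$ nodes, degrees of order $D$, and class means $\boldsymbol\mu,\boldsymbol\nu\in\mathbb R^d$, their proof assumes

$$D=\omega(\log^2 n),\qquad \|\boldsymbol\mu-\boldsymbol\nu\|\ge \frac{C\log n}{\sqrt{dD}},\qquad d\log d\ll n\le \mathrm{poly}(d).$$

Two difficulties remain. **(1) Hidden patterns.** The filter of a node is selected using its true pattern, which is defined through the unknown labels. This is also the case in the follow-up by Liu et al. (2026). **(2) Rare anomalies.** Under imbalance, even a homophilic anomaly has mostly normal neighbors. When anomalies are very rare, a node may meet too few of them for its pattern to be learnable at all. We therefore ask: *when can all nodes be separated without knowing any node's pattern?*

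**Present Work.** We answer with a sharp threshold (Theorem 1). Each node computes a signed gate that estimates its preference for anomalous neighbors. A graph convolution of the gates is then combined with the node's features and a node-dependent offset. A linear classifier on this representation reaches the information-theoretic limit.

The theorem covers the settings with and without the oracle, so it also determines what the oracle is worth. Section 4 specializes it to the ASBM and gives an example in which the oracle filter fails while our representation succeeds.

## 2 Preliminary

This section fixes the model and notation. Related works and limitations are discussed in Appendices A and B.

**Definition 1 (Generalized ASBM).** A uniformly random set of $n_1$ nodes, $1\le n_1\le n/2$, is anomalous ($y_i=1$). The other $n_0$ nodes are normal ($y_i=0$). Given the labels, the nodes independently draw *types*
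$$\tau_i=(y_i,o_i,\theta_i,u_i(0),u_i(1))\sim F_{y_i}.$$
The laws $F_0,F_1$ do not depend on $n$ and have supports $\mathcal T_0,\mathcal T_1$. The *tag* $o_i$ lies in a finite set, and $\theta_i,u_i(0),u_i(1)\in[1/\kappa,\kappa]$ for a constant $\kappa$. Put $\rho=D/n$. Given the types, edges between distinct nodes are independent, with
$$\mathbb P(A_{ij}=1)=\rho\,u_i(y_j)\,v_j(y_i).$$
In the *directed* model, $v_j(c)=\theta_j$. In the *undirected* model, $A_{ij}=A_{ji}$, $v_j=u_j$, and $\theta_j=1$. Given the labels, the features are independent of each other and of everything else, with law $\mathcal N(\boldsymbol\mu,\boldsymbol I/d)$ for anomalies and $\mathcal N(\boldsymbol\nu,\boldsymbol I/d)$ otherwise. Only $\boldsymbol A$, $\boldsymbol X$ and the tags are observed.

**The original ASBM.** In Liu et al. (2025), row $i$ of $\boldsymbol A$ follows the pattern of node $i$. With fixed ratios among $p_1,q_1,p_2,q_2$, this is our directed model with
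$$\big(u_i(y_i),u_i(1-y_i)\big)=\theta_i(p_k,q_k)/\rho .$$
Here $k=1$ for homophilic nodes ($p_1>q_1$) and $k=2$ for heterophilic nodes ($p_2<q_2$). The *oracle* setting takes $o_i$ to be the pattern, and the *oracle-free* setting takes $o_i$ constant.

Let $(\boldsymbol{SX})_i$ be the average feature of the out-neighbors of $i$. The *oracle filter* of Liu et al. returns $(\boldsymbol{SX})_i$ for homophilic $i$ and $-(\boldsymbol{SX})_i$ for heterophilic $i$.

**Asymptotic regime.** Let $\Delta=\sqrt d\,\|\boldsymbol\mu-\boldsymbol\nu\|$. The dimension $d$ is arbitrary. We assume $\rho\to0$ and
$$\frac{\log n_c}{D}\to\ell_c<\infty,\qquad \frac{\Delta^2}{D}\to r<\infty,\qquad \frac{n_1}{n}\to\pi,\qquad n_1\rho\to m\in[0,\infty]. \tag{1}$$
Thus $m$ is the scale of the number of anomalous neighbors of a node, and $m<\infty$ implies $\pi=0$. We write w.h.p. for "with probability $1-o(1)$".

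**Notation.** The feature log-likelihood ratio of node $i$ is
$$\xi_i=d\,\big\langle\boldsymbol\mu-\boldsymbol\nu,\ \boldsymbol x_i-\tfrac{\boldsymbol\mu+\boldsymbol\nu}{2}\big\rangle\sim\mathcal N\big((y_i-\tfrac12)\Delta^2,\Delta^2\big).$$
Subscripts denote the coordinates of a type. Define
$$W_1(\tau,\sigma)=u_\tau(y_\sigma)v_\sigma(y_\tau),\quad W_2(\tau,\sigma)=W_1(\sigma,\tau),\quad A^1_{ji}=A_{ji},\quad A^2_{ji}=A_{ij}.$$
The index $e$ ranges over $\{1,2\}$ in the directed model and over $\{1\}$ in the undirected model. Given the types, the edges at $j$ are independent variables $A^e_{ji}\sim\mathrm{Ber}(\rho W_e(\tau_j,\tau_i))$. For a random type $\sigma\sim\pi F_1+(1-\pi)F_0$, put
$$M(\tau)=\sum_e\mathbb E\,W_e(\tau,\sigma),\qquad V_{c,c'}=\mathbb E_{F_c}v(c').$$

## 3 Methodology

The representation uses the population parameters, but no label and no hidden coordinate of any type. Throughout, $\varepsilon>0$ is a small constant.

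### 3.1 Label-Free Gate Estimation

**Effective types.** If $m=\infty$, set $\bar\sigma=\sigma$. If $m<\infty$, the degrees of a normal node determine $\theta$ and $u(0)$ asymptotically, but $u(1)$ is seen only through a count $K$ with
$$K\mid\sigma\sim\mathrm{Poisson}\big(mV_{1,0}\,u_\sigma(1)\big).$$
In that case, $\bar\sigma$ is $\sigma$ with $u(1)$ replaced by its posterior mean $\psi(o,\theta,u(0),K)$, where
$$\psi(o,\theta,u,k)=\frac{\int s^{k+1}\exp(-mV_{1,0}s)\,F_0(ds\mid o,\theta,u)}{\int s^{k}\exp(-mV_{1,0}s)\,F_0(ds\mid o,\theta,u)}. \tag{2}$$
Here $F_0(ds\mid\cdot)$ is the conditional law of $u(1)$ given $(o,\theta,u(0))$. In both cases, the *ideal gate* is
$$g^*=\log\big(u_{\bar\sigma}(1)/u_{\bar\sigma}(0)\big).$$

**Feature condition.** To estimate the gate, we require one of the following:

- **(C1)** $\pi=0$, and $g^*$ is almost surely a function of $(o,\theta,u(0))$. This is automatic if $m=0$.
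- **(C2)** $\Delta^2\ge 9\log D$. This is automatic if $r>0$.
- **(C3)** The model is directed, $\pi>0$, and $D\Delta^2\to\infty$.

**Gate rules.** Let $\tilde y_k=\mathbf 1\{\xi_k>0\}$. One of three rules produces a gate $g_i$ and a rough label $\hat y_i$.

*Rule A, under (C1), or under (C2) with $m<\infty$.* Choose a continuous function $\gamma$ with $|\gamma|\le2\log\kappa$ and
$$\mathbb E\,|\gamma(o,\theta,u(0),K)-g^*|\le\varepsilon/2.$$
It exists because continuous functions are dense in $L^1$. Under (C1), choose it without the last argument. Set $\hat y_i=0$ and
$$g_i=\gamma\Big(o_i,\ \frac{\sum_kA_{ki}}{D\,\mathbb E_{F_0}u(0)},\ \frac{\sum_kA_{ik}}{DV_{0,0}},\ \sum_kA_{ik}\tilde y_k\Big).$$
In the undirected model, replace the second argument by $1$.

*Rule B, under (C2) with $m=\infty$.* Set $\hat y_i=z_i=\tilde y_i$. Clip
$$\hat u_i(1)=\frac{\sum_kA_{ik}z_k}{n_1\rho V_{1,\hat y_i}},\qquad \hat u_i(0)=\frac{\sum_kA_{ik}(1-z_k)}{n_0\rho V_{0,\hat y_i}}$$
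to $[1/\kappa,\kappa]$, and set $g_i=\log(\hat u_i(1)/\hat u_i(0))$.

*Rule C, under (C3).* Compute $g_i$ as in Rule B, with $z_k=\frac12+\xi_k/\Delta^2$. This needs no $\hat y_i$, since $V_{c,c'}$ does not depend on $c'$ in the directed model. Put $\chi_c=\mathbb E[u_\sigma(c)g^*]/\mathbb E u_\sigma(c)$ and $\chi=(\chi_0+\chi_1)/2$, and set
$$\hat y_k=\mathbf 1\Big\{\sum_iA_{ik}(g_i-\chi)>0\Big\}.$$

We write $g_i^j,\hat y_i^j$ for the output of the same formulas, with the same constants, after node $j$ is deleted.

### 3.2 Node-Adaptive Fusion

**Aggregation.** Node $j$ computes
$$G_j=\sum_iA_{ij}g_i^j,\qquad N_j^c=\sum_iA_{ji}\mathbf 1\{\hat y_i^j=c\},\qquad N_j^{\rm in}=\sum_iA_{ij}.$$

**Offset.** Since the type of $j$ is unknown, we score each candidate type $\tau$ by
$$\lambda_j(\tau)=N_j^0\log u_\tau(0)+N_j^1\log u_\tau(1)+N_j^{\rm in}\log\theta_\tau-DM(\tau).$$
Let $\mathcal P_c(o)$ be a finite $\varepsilon$-net of the types in $\mathcal T_c$ with tag $o$, and set
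$$\phi_j=\max_{\tau\in\mathcal P_1(o_j)}\lambda_j(\tau)-\max_{\tau\in\mathcal P_0(o_j)}\lambda_j(\tau).$$
If the tag $o_j$ occurs only in $\mathcal T_1$, set $\phi_j=n^2$ instead. If it occurs only in $\mathcal T_0$, set $\phi_j=-n^2$.

**Linear readout.** The representation and classifier are
$$\boldsymbol Z_j=(\boldsymbol x_j,G_j,\phi_j),\qquad \boldsymbol w^*=(d(\boldsymbol\mu-\boldsymbol\nu),1,1),\qquad b^*=\tfrac d2(\|\boldsymbol\nu\|^2-\|\boldsymbol\mu\|^2)-\log\tfrac{n_0}{n_1}.$$
The resulting score is
$$T_j=\langle\boldsymbol w^*,\boldsymbol Z_j\rangle+b^*=\xi_j+G_j+\phi_j-\log(n_0/n_1).$$
It depends only on the two-hop neighborhood of $j$, or the three-hop neighborhood under Rule C.

### 3.3 Theoretical Insights

Let $H_t(a,b)=ta+(1-t)b-a^tb^{1-t}$. For $\omega_1\in\mathcal T_1$ and $\omega_0\in\mathcal T_0$, define
$$I_t(\omega_1,\omega_0)=\sum_e\mathbb E\,H_t\big(W_e(\omega_1,\bar\sigma),W_e(\omega_0,\bar\sigma)\big)+\frac{t(1-t)r}{2},$$
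$$\Gamma=\min_{\omega_1,\omega_0}\ \max_{t\in[0,1]}\ \big\{I_t(\omega_1,\omega_0)-t\ell_1-(1-t)\ell_0\big\}.$$
The minimum is over pairs with the same tag, and it is $+\infty$ if there are none.

**Theorem 1.** *Consider the directed or undirected model of Definition 1 in regime (1).*

1. *Suppose $\Gamma>0$ and one of (C1)–(C3) holds. For every sufficiently small $\varepsilon$, w.h.p. the hyperplane $(\boldsymbol w^*,b^*)$ separates all nodes: $(2y_j-1)T_j>0$ for every $j$.*
2. *Suppose $\Gamma<0$. Every estimator based on the graph, features, tags and population parameters recovers all labels with probability $o(1)$.*

The proof is in Appendix C. At logarithmic degree, (C2) asks only that $\Delta^2$ be a constant multiple of $\log\log n$, whereas classification from features alone needs $\Delta^2$ of order $\log n$.

## 4 Analyses

### 4.1 Comparison with the Oracle Theorem

**Corollary 1.** *Consider the original ASBM in regime (1), without the oracle. Suppose that $p_1\ne p_2$ and that both patterns have positive probability among normal nodes. There is a constant $C_1=C_1(F_0,\kappa)$ such that $\boldsymbol Z$ is w.h.p. linearly separable whenever*
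$$D\ge C_1\log n\qquad\text{and}\qquad\text{either }\ \pi=0\ \text{ or }\ \|\boldsymbol\mu-\boldsymbol\nu\|=\omega(1/\sqrt{dD}).$$
*Under these conditions, one can also compute signs $s_j\in\{\pm1\}$ from $(\boldsymbol A,\boldsymbol X)$ such that the low-/high-pass features $s_j(\boldsymbol{SX})_j$ are w.h.p. linearly separable. With the oracle, the assumption $p_1\neq p_2$ can be dropped.*

The equal-degree assumption $p_1+q_1=p_2+q_2$ of Han et al. (2024) implies $p_1\neq p_2$.

| | Liu et al. (2025) | Corollary 1 |
|---|---|---|
| Node patterns | revealed | hidden |
| Degree | $\omega(\log^2n)$ | $C_1\log n$; sharp constant in Theorem 1 |
| Feature gap | $C\log n/\sqrt{dD}$ | $\omega(1/\sqrt{dD})$; none if $n_1=o(n)$ |
| Dimension | $d\log d\ll n\le\mathrm{poly}(d)$ | arbitrary |

The oracle filter itself does not have this guarantee.

**Proposition 1.** *In the original ASBM, let the patterns be fair coin flips, and take*
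$$\theta_i=1,\quad p_1=q_2=2\rho,\quad q_1=p_2=\rho,\quad D=\log^3n,\quad d=\lfloor\sqrt n\rfloor,\quad \boldsymbol\nu=-\boldsymbol\mu,\quad\Delta=1.$$
*For every $\pi\in(0,1/3)$, w.h.p. no hyperplane separates the output of the oracle filter.*

These parameters satisfy the assumptions listed in the proof of Liu et al. (2025), with arbitrarily small $\pi$. Their theorem therefore needs an additional hypothesis. Corollary 1 applies to the same example.

### 4.2 The Value of the Oracle

**Corollary 2.** *In the original ASBM, let the patterns be fair coin flips and take $\theta_i=1$, $p_1=p_2=\rho$, $q_1=(1-\beta)\rho$ and $q_2=(1+\beta)\rho$, with $0<\beta<1$. Let $D=a\log n$, $r>0$ and $0<m<\infty$. For a positive random variable $U$, put*
$$\mathcal I(U)=\min_{\pm}\max_{t\in[0,1]}\Big\{H_t(1\pm\beta,1)+1-\mathbb EU^t+\frac{t(1-t)r}2\Big\}.$$
*Let $U_\infty$ be uniform on $\{1-\beta,1+\beta\}$, let $K\mid U_\infty\sim\mathrm{Poisson}(mU_\infty)$, and set*
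$$U_m=1+\beta\tanh(K\operatorname{artanh}\beta-m\beta).$$
*The critical value of $a$ for classifying all nodes is $1/\mathcal I(U_\infty)$ with the oracle. Without the oracle, it is the strictly larger number $1/\mathcal I(U_m)$.*

The usual Chernoff–Hellinger calculation reveals the types of all nodes but one, and gives $1/\mathcal I(U_\infty)$ here. It therefore does not give the oracle-free threshold. The results of this section are proved in Appendix D.

## 5 Conclusion

A local representation with estimated gates separates anomalies from normal nodes down to the information-theoretic threshold, without a pattern oracle and at any level of imbalance. When anomalous neighbors are scarce, the threshold is obtained by replacing each neighbor's hidden preference with its posterior mean.

## A Related Works

### A.1 Separability after Graph Filtering

Baranwal et al. (2021) analyze one graph convolution. Wang et al. (2024) and Chen et al. (2026) analyze repeated corrected convolutions. In these works, all nodes follow one connectivity pattern. The mixed-pattern theorems of Han et al. (2024) and Liu et al. (2025, 2026) are closest to our question, and all three use the pattern oracle.

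### A.2 Exact Recovery

The Chernoff–Hellinger divergence built from $H_t$, and the scheme of rough estimation followed by local testing, come from Abbe and Sandon (2015). Extensions cover node attributes (Dreveton et al., 2023; Asadi et al., 2026), degree correction (Gao et al., 2018; Arts, 2026), and finite-valued nuisance variables that may be revealed (Esmaeili and Nosratinia, 2023). For $\pi>0$ and finitely many types, our threshold has this known form.

Hajek et al. (2015) and Saad and Nosratinia (2020) treat a small community in a homogeneous background. Our undirected graph is the popularity-adjusted block model of Sengupta and Chen (2018), whose consistency and error rates are studied by Yuan et al. (2025) and Dreveton et al. (2025). To our knowledge, these works do not give a threshold for rare anomalies among nodes with hidden individual preferences, nor the dependence on $m$ through (2).

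We also borrow several ideas. Altenburger and Ugander (2018) observed that variation in neighbors' preferences is informative even without homophily. Formula (2) is the Poisson posterior mean of Robbins (1956). Leave-one-out refinement appears in Gao et al. (2018). Our converse adapts the small-set swapping argument of Abbe et al. (2016), with the additional step of integrating out the hidden preferences.

## B Limitations

The separator of Liu et al. depends on the class means and priors. Our representation also uses $D,F_0,F_1$, and we do not study how to learn them. It is nonlinear in the data and uses incoming as well as outgoing edges. We make no claim about the trained architecture of Liu et al.

We assume fixed ratios among the edge parameters. We do not settle the case $\Gamma=0$, or achievability when all of (C1)–(C3) fail.

## C Proof of Theorem 1

Constants $C$ may depend on the fixed model parameters and on the limits in (1), but not on $n$, $\varepsilon$, or the number $\delta$ used below. For a pair $(\omega_1,\omega_0)$, write
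$$a_e(\sigma)=\log\frac{W_e(\omega_1,\sigma)}{W_e(\omega_0,\sigma)},\qquad M_{10}=M(\omega_1)-M(\omega_0).$$
Let $K_i=\sum_kA_{ik}y_k$. If $m<\infty$ and $i$ is normal, let $\bar\tau_i$ be $\tau_i$ with $u_i(1)$ replaced by $\psi(o_i,\theta_i,u_i(0),K_i)$. Otherwise let $\bar\tau_i=\tau_i$. Let $g_i^*$ be the ideal gate of $\bar\tau_i$. For all real $t$,
$$\mathbb E\big[\exp((t-c)\xi_j)\mid y_j=c\big]=\exp(-t(1-t)\Delta^2/2). \tag{3}$$

### C.1 Concentration

**Lemma 1.** *Let $C_0=4\kappa^2+\ell_0+1$.*

*(a) Given any types, a node has more than $C_0D$ incident edges with probability at most $\exp(-(\ell_0+1)D)$. Hence w.h.p. no node does.*

*(b) For bounded measurable $f$, we have $\frac1n\sum_if(\tau_i,K_i)\to\mathbb Ef(\sigma,K)$ in probability. The second argument is omitted if $m=\infty$.*

*(c) For $c\in\{0,1\}$, uniformly over $\mathcal T_1\times\mathcal T_0$ and over $t$ in compact subsets of $\mathbb R$, in probability,*
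$$\frac1n\sum_{i,e}W_e(\omega_c,\tau_i)\Big[\exp\big((t-c)a_e(\bar\tau_i)\big)-1\Big]-(t-c)M_{10}-\frac{t(1-t)r}{2}\ \to\ -I_t(\omega_1,\omega_0). \tag{4}$$

*Proof.* (a) The number of incident edges is a sum of independent Bernoulli variables with mean at most $2\kappa^2D$. Its exponential moment is at most $\exp(4\kappa^2D)$. Apply Markov's inequality and a union bound.

(b) For $m=\infty$, this is the law of large numbers. Let $m<\infty$, so that the anomalies contribute $o(1)$ to the average. We have
$$\rho\sum_{l:y_l=1}v_l(0)\to mV_{1,0}\quad\text{in probability}. \tag{5}$$
This is immediate if $m=0$, and otherwise follows from $n_1\to\infty$.

Given the types, the counts $K_i$ of normal nodes involve disjoint sets of edges and are independent. By Le Cam's inequality, a sum of independent $\mathrm{Ber}(p_l)$ variables is within total variation $\sum_lp_l^2$ of the Poisson law with the same mean. With (5), this puts each $K_i$ uniformly within $o_P(1)$ of $\mathrm{Poisson}(mV_{1,0}u_i(1))$. Apply Chebyshev's inequality given the types, and then the law of large numbers to the types.

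(c) If $m<\infty$, then $W_e(\omega,\sigma)$ is either free of $u_\sigma(1)$ or a constant multiple of it. Hence
$$\mathbb E[W_e(\omega,\sigma)\mid o,\theta,u(0),K]=W_e(\omega,\bar\sigma).$$
So $\sigma$ may be replaced by $\bar\sigma$ both in $M_{10}$ and in the limit supplied by (b). Pointwise convergence now follows from the identity
$$x_c\big[(x_1/x_0)^{t-c}-1\big]-(t-c)(x_1-x_0)=-H_t(x_1,x_0).$$
The summands are uniformly Lipschitz in $(\omega_1,\omega_0,t)$ on compact sets, so the convergence is uniform. ∎

### C.2 Accuracy of the Gates

**Lemma 2.** *Under any of (C1)–(C3), w.h.p.*
$$\max_j\frac1n\sum_{i\ne j}\Big(\mathbf 1\{\hat y_i^j\ne y_i\}+|g_i^j-g_i^*|\Big)\le\varepsilon, \tag{6}$$
*with one exception. If Rule C is used and $g^*$ is almost surely constant, then $\boldsymbol Z$ does not depend on the rough labels, and (6) holds after replacing them by the true labels.*

*Proof.* We first analyze the estimates on the full graph.

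*Rule A.* Since $\pi=0$, only $o(n)$ rough labels are wrong. For a normal node $i$, Chebyshev's inequality shows that the second and third arguments of $\gamma$ are $\theta_i+o_P(1)$ and $u_i(0)+o_P(1)$.

Under (C2), each $\tilde y_k$ is wrong with probability at most $\exp(-\Delta^2/8)\le D^{-9/8}$, independently of the graph given the labels. So $\tilde y$ is correct on $i$ and all its out-neighbors with probability $1-O(D^{-1/8})$. The last argument of $\gamma$, when it is used, therefore equals $K_i$ w.h.p., and $K_i$ is tight.

By continuity and boundedness, $\mathbb E|g_i-\gamma(o_i,\theta_i,u_i(0),K_i)|\to0$. Markov's inequality and Lemma 1(b) give
$$\frac1n\sum_i|g_i-g_i^*|\le\varepsilon/2+o_P(1).$$

*Rule B.* The same bound on $\tilde y$ applies. Since $n_c\rho\to\infty$, node $i$ has $n_c\rho\,u_i(c)V_{c,y_i}(1+o_P(1))$ out-neighbors in class $c$. Hence the average errors of $\hat y_i$ and $g_i$ are $o_P(1)$.

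*Gates in Rule C.* Here $z_k=y_k+\mathcal N(0,\Delta^{-2})$, so
$$\sum_kA_{ik}z_k=K_i+O_P(\sqrt D/\Delta)=K_i+o_P(D).$$
As $\pi>0$, the average error of $g_i$ is again $o_P(1)$.

Deleting $j$ changes the estimates considered so far only at neighbors of $j$. By Lemma 1(a), there are at most $C_0D=o(n)$ of these. The bounds above therefore hold simultaneously for all deletions.

*Labels in Rule C.* Suppose $g^*$ is not constant. Under the law $Q$ of $\sigma$ reweighted by $u_\sigma(0)$,
$$\chi_1-\chi_0=\frac{\mathrm{Cov}_Q(g^*,\exp g^*)}{\mathbb E_Q\exp g^*}>0.$$
Put $Y_k=\sum_iA_{ik}(g_i^*-\chi)$. Given the types, its variance is $O(D)$ and its mean is
$$D\theta_k\big(\mathbb E[u_\sigma(y_k)](\chi_{y_k}-\chi)+o_P(1)\big).$$
So for some constant $c_*>0$, all but $o_P(n)$ nodes satisfy $(2y_k-1)Y_k\ge c_*D$.

Let $Y_k^j=\sum_{i\ne j}A_{ik}(g_i^j-\chi)$. On the event of Lemma 1(a), uniformly in $j$,
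$$\sum_{k\ne j}|Y_k^j-Y_k|\le C_0D\Big(C+\sum_{i\ne j}|g_i^j-g_i^*|\Big)=o_P(nD).$$
Thus only $o_P(n)$ of the labels $\hat y_k^j$ are wrong, uniformly in $j$.

Finally, suppose $g^*$ is constant. Since $0<\pi<1$, we have $\log u_\tau(1)=\log u_\tau(0)+g^*$ on both supports. Then $\lambda_j(\tau)$ depends on the rough labels only through the term $g^*N_j^1$, which cancels in $\phi_j$. ∎

### C.3 Separability When $\Gamma>0$

W.h.p. $\max_j(|\xi_j|+|G_j|)=O(n)$, so every node whose tag occurs in only one class is classified correctly. We consider the remaining nodes.

**Reduction to pairs of types.** Define
$$L_j(\omega_1,\omega_0)=\xi_j+G_j+\lambda_j(\omega_1)-\lambda_j(\omega_0)-\log(n_0/n_1).$$
On the event of Lemma 1(a), $\lambda_j$ is $CD$-Lipschitz on each $\mathcal T_c$. Suppose a node $j$ of class $c$ has $(2c-1)T_j\le0$. Then, with $\omega_c=\tau_j$, some $\omega_{1-c}\in\mathcal P_{1-c}(o_j)$ satisfies
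$$(1-2c)L_j(\omega_1,\omega_0)\ge-C\varepsilon D. \tag{7}$$

We can write
$$L_j=\xi_j+\sum_{i\ne j}\sum_eA^e_{ji}\hat a_{e,i}-DM_{10}-\log(n_0/n_1).$$
In the directed model,
$$\hat a_{1,i}=\log\frac{u_{\omega_1}(\hat y_i^j)}{u_{\omega_0}(\hat y_i^j)},\qquad \hat a_{2,i}=\log\frac{\theta_{\omega_1}}{\theta_{\omega_0}}+g_i^j.$$
In the undirected model, the single coefficient is the sum of these two expressions. In both models, the coefficients are bounded and
$$|\hat a_{e,i}-a_e(\bar\tau_i)|\le C\big(\mathbf 1\{\hat y_i^j\ne y_i\}+|g_i^j-g_i^*|\big).$$

**Conditional Chernoff bound.** Let $\mathcal F_j$ be generated by all types and by the data with node $j$ deleted. The coefficients $\hat a_{e,i}$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the edges at $j$ and $\xi_j$ are independent.

Modify the left side of (4) by summing over $i\neq j$ and using $\hat a_{e,i}$ in place of $a_e(\bar\tau_i)$. Let $E_j\in\mathcal F_j$ be the event that the result is at most $-I_t+C\varepsilon$ for all pairs, both values of $c$, and all $t\in[0,1]$. For $C$ large enough, Lemmas 1(c) and 2 show that $\bigcap_jE_j$ holds w.h.p.

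Fix the pair in (7), and let $t$ maximize $f(t)=I_t-t\ell_1-(1-t)\ell_0$ on $[0,1]$. Then $f(t)\ge\Gamma$, and (7) implies $(t-c)L_j\ge-C\varepsilon D$. We use Markov's inequality, (3), and the bound $\log\mathbb E\exp(xB)\le p(\exp(x)-1)$ for $B\sim\mathrm{Ber}(p)$. On $E_j$, they give
$$\mathbb P\big((7)\mid\mathcal F_j\big)\le\exp\Big(-D\big[I_t+(t-c)(\ell_0-\ell_1)-C\varepsilon-o(1)\big]\Big).$$
Here $I_t+(t-c)(\ell_0-\ell_1)=f(t)+\ell_c\ge\Gamma+\ell_c$.

Class $c$ has $\exp(D(\ell_c+o(1)))$ nodes, and the nets have constant size. By a union bound, the probability of any error is at most
$$\exp\big(-D(\Gamma-C\varepsilon-o(1))\big)+o(1).$$
This tends to zero for small $\varepsilon$, which proves part 1. ∎

### C.4 Impossibility When $\Gamma<0$

Features with a smaller gap can be simulated from features with a larger gap by an affine map and added noise. Since $\Gamma$ is continuous in $r$, we may assume $r>0$.

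Fix a minimizing pair $(\omega_1,\omega_0)$, and write $I(t)=I_t(\omega_1,\omega_0)$. This function is smooth and strictly concave on $\mathbb R$. Let $t_*$ maximize $f(t)=I(t)-t\ell_1-(1-t)\ell_0$ on $[0,1]$. Since $-\ell_1=f(1)\le\Gamma<0$, we have $\ell_0\ge\ell_1>0$, and so $D=\Theta(\log n)$.

For $c\in\{0,1\}$, optimality of $t_*$ gives
$$I(t_*)-(t_*-c)I'(t_*)-\ell_c=f(t_*)+(c-t_*)f'(t_*)\le\Gamma.$$
We can therefore choose real numbers $t_1<t_*<t_0$ such that
$$I(t_c)-(t_c-c)I'(t_c)\le\ell_c+\tfrac34\Gamma. \tag{8}$$
Put $\alpha=(I'(t_1)-I'(t_0))/3>0$. A small constant $\delta>0$ will be chosen last.

**Step 1: revealing extra information.** Place each node in a set $J'$ independently with probability $D^{-3}$, and let $O$ be the complement. Let $B_c$ be the set of types with label $c$ and the tag of $\omega_c$ that lie within distance $\delta$ of $\omega_c$. Put
$$J_c=\{j\in J':\tau_j\in B_c\},\qquad J=J_0\cup J_1.$$
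Since $F_c(B_c)>0$, w.h.p. $|J_c|=\exp(D(\ell_c+o(1)))$. Also, w.h.p. $J'$ contains at most $2n_cD^{-3}$ nodes of class $c$.

Reveal $J'$, $J$ and all types outside $J$, with one exception: if $m<\infty$, keep $u_i(1)$ hidden for every normal $i\in O$. Given this information, and before the data are seen:

- $J_1$ is a uniform subset of $J$ of known size.
- Given $J_1$, the types in $J$ are independent, with laws $F_c(\cdot\mid B_c)$.
- The hidden values $u_i(1)$ are independent of these and of each other, with laws $F_0(\cdot\mid o_i,\theta_i,u_i(0))$.

All tags in $J$ are equal, so they carry no further information. The maximum a posteriori labeling maximizes the probability of exact recovery. It suffices to show that this labeling is w.h.p. wrong, even with the extra information.

**Step 2: finding two confusable nodes.** For $i\in O$, define $\bar\tau_i^O$ like $\bar\tau_i$, but with $K_i^O=\sum_{l\in O}A_{il}y_l$ in place of $K_i$. If $m=\infty$, the two types coincide. If $m<\infty$, they differ w.h.p. for at most $C_0D\cdot2n_1D^{-3}=o(n)$ nodes. So (4) remains valid for the sum over $i\in O$ with $\bar\tau_i^O$.

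For $j\in J$, put
$$R_j=\xi_j+\sum_{i\in O}\sum_eA^e_{ji}\,a_e(\bar\tau_i^O)-DM_{10}.$$
For $j\in J_c$, let $Q_j$ be the event that $|R_j/D+I'(t_c)|<\alpha$ and that at most $C_0D$ edges join $j$ and $O$. Let $\mathcal H$ be generated by all types, the set $J'$, and the graph on $O$. The events $Q_j$ are independent given $\mathcal H$.

Suppose first that $j$ has type exactly $\omega_c$. For each fixed $s$, the Bernoulli bound in C.3 is an equality up to $O(\rho^2)$ per edge variable, and $n\rho^2=o(D)$. By (3) and (4),
$$D^{-1}\log\mathbb E[\exp(sR_j)\mid\mathcal H]\to\Lambda(s):=-I(s+c)$$
in probability, locally uniformly in $s$.

We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). It states that if such a limit $\Lambda$ is finite and differentiable on $\mathbb R$, then $R_j/D$ lies in any fixed open interval around $\Lambda'(s)$ with probability at least $\exp(-D[s\Lambda'(s)-\Lambda(s)+o(1)])$. We apply it to the conditional laws, along subsequences on which the convergence is almost sure, with $s=t_c-c$.

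By (8), the first requirement of $Q_j$ then has conditional probability at least $\exp(-D(\ell_c+\frac34\Gamma+o(1)))$. By Lemma 1(a), the second requirement removes a negligible part of this probability.

Now change the type of $j$ from $\omega_c$ to any element of $B_c$. The probability of each configuration with at most $C_0D$ edges is multiplied by at least $\exp(-C\delta D)$. Hence, for small $\delta$, w.h.p.
$$\mathbb P(Q_j\mid\mathcal H)\ge\exp(-D(\ell_c+\Gamma/2))\quad\text{for all }j\in J_c.$$
It follows that $\eta_c:=\sum_{j\in J_c}\mathbb P(Q_j\mid\mathcal H)\to\infty$. By Chebyshev's inequality, w.h.p. at least $\eta_c/2$ of these events occur.

Call $j\in J$ *clean* if both of the following hold:

- No edge joins $j$ to $J'$.
- If $m<\infty$, no $i\in O$ has $A_{ij}=A_{il}=1$ for an anomaly $l\in J'\setminus\{j\}$.

Condition on $\mathcal H$, on $\xi_j$, and on the edges between $j$ and $O$. On $Q_j$, the first property fails with probability $O(\rho nD^{-3})=o(1)$. The second fails with probability $O(D\cdot\rho n_1D^{-3})=o(1)$. By Markov's inequality, only $o_P(\eta_c)$ nodes of $J_c$ satisfy $Q_j$ without being clean.

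Therefore, w.h.p. there are clean nodes $j\in J_1$ and $k\in J_0$ with
$$R_k-R_j\ge\big(I'(t_1)-I'(t_0)-2\alpha\big)D=\alpha D. \tag{9}$$

**Step 3: swapping them.** Work on the event of Lemma 1(a). Fix any assignment of types in $B_0\cup B_1$ to $J$ that agrees with the true labels. We compare its likelihood, integrated over the hidden values $u_i(1)$, with the likelihood after the types of $j$ and $k$ are exchanged.

The features contribute the ratio $\exp(\xi_k-\xi_j)$. Pairs inside $J'$ contribute $1$: neither node has an edge there, so the exchange only permutes non-edge factors.

Let $i\in O$, and first fix its full type. If no edge joins $i$ to $j$ or $k$, then $i$ contributes exactly $1$ for the same reason. In general, it contributes a product of odds ratios raised to the powers $A^e_{ki}-A^e_{ji}$, which equals
$$\exp\Big(\sum_e(A^e_{ki}-A^e_{ji})\,a_e(\tau_i)+O(\delta+\rho)\Big). \tag{10}$$

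If nothing about $i$ is hidden, then $\tau_i=\bar\tau_i^O$. Otherwise, the hidden value $s=u_i(1)$ enters only the variables $A_{il}$ with $l$ anomalous. No edge involves two hidden values, so the hidden values are independent under the posterior for the unexchanged assignment. The ratio of integrated likelihoods is therefore obtained by averaging each factor (10) over the posterior of its own $s$.

With respect to $F_0(ds\mid o_i,\theta_i,u_i(0))$, this posterior has density proportional to
$$s^{K_i}\prod_{l:\,y_l=1,\ A_{il}=0}\big(1-\rho s\,v_l(0)\big)=s^{K_i}\exp\big(-mV_{1,0}s+o(1)\big).$$
Here we used (5), $\rho K_i\le C_0\rho D=o(1)$, and $n_1\rho^2=o(1)$. The error is uniform in $i$, in $s$, and in the assignment to $J$, because $\rho|J_1|=o(1)$.

Up to its error term, (10) depends on $s$ only through the factor $s^{A_{ik}-A_{ij}}$. Cleanliness excludes $A_{ik}=A_{ij}=1$, which leaves two nontrivial cases:

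- If $A_{ik}=1$, cleanliness of $k$ gives $K_i=K_i^O$. By (2), the posterior mean of $s$ is $(1+o(1))\,\psi(o_i,\theta_i,u_i(0),K_i^O)$.
- If $A_{ij}=1$, cleanliness of $j$ gives $K_i=K_i^O+1$. By (2), the posterior mean of $1/s$ is $(1+o(1))/\psi(o_i,\theta_i,u_i(0),K_i^O)$.

In every case, averaging replaces $\tau_i$ by $\bar\tau_i^O$ in (10), up to a factor $1+o(1)$. At most $2C_0D$ nodes are adjacent to $j$ or $k$. By (9), the total log-likelihood ratio is at least
$$R_k-R_j-(C\delta+o(1))D\ge\alpha D/2$$
for small $\delta$.

This holds for every assignment of types to $J$ that agrees with the true labels. The exchange carries the prior on such assignments to the prior for the swapped labeling, and the two labelings have equal prior probability. After integrating, the swapped labeling has strictly larger posterior probability than the truth. This proves part 2. ∎

## D Proofs for Section 4

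**Proof of Corollary 1.** For a normal node, $u(0)/\theta$ equals $p_1/\rho$ or $p_2/\rho$. If $p_1\ne p_2$, this ratio determines the pattern, and with the oracle the tag does so. In either case, $u(1)$ is a function of $(o,\theta,u(0))$ under $F_0$, and $\bar\sigma=\sigma$. Thus (C1) holds if $\pi=0$, and (C3) holds if $\pi>0$.

Keeping only the term $e=2$ and using $\pi\le1/2$, we get
$$I_{1/2}(\omega_1,\omega_0)\ge\frac14\min_{\theta,\theta'\in[1/\kappa,\kappa]}\mathbb E_{F_0}\Big(\sqrt{\theta u(1)}-\sqrt{\theta'u(0)}\Big)^2=:c_0.$$
Under $F_0$, the ratio $u(1)/u(0)$ takes both values $q_1/p_1<1$ and $q_2/p_2>1$. By compactness, $c_0>0$. Taking $C_1=\max(2/c_0,2\kappa^2)$ gives $\Gamma\ge c_0-\ell_0>0$, and Theorem 1 applies.

This choice of $C_1$ also ensures that w.h.p. every node has an out-neighbor. Fix any $\boldsymbol w\ne0$ and set
$$s_j=\operatorname{sign}(T_j)\,\operatorname{sign}\langle\boldsymbol w,(\boldsymbol{SX})_j\rangle.$$
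The inner products are almost surely nonzero. So $\langle\boldsymbol w,s_j(\boldsymbol{SX})_j\rangle$ has the sign of $T_j$, which is w.h.p. correct for all $j$. ∎

**Proof of Proposition 1.** By Chernoff bounds, the fraction of anomalous out-neighbors converges uniformly within each group of nodes. The limit is $\alpha_+=2\pi/(1+\pi)$ for homophilic anomalies and heterophilic normal nodes, and $\alpha_-=\pi/(2-\pi)$ for heterophilic anomalies. Since $0<\pi<1/3$, we have $\alpha_-<\alpha_+<1/2$.

Given the graph and types, each filtered feature is a multiple of $\boldsymbol\mu$ plus centered isotropic Gaussian noise. For the three groups, in the order just listed, the multiples converge uniformly to
$$-(1-2\alpha_+)\ <\ 1-2\alpha_+\ <\ 1-2\alpha_-.$$

W.h.p. each group has $\Omega(n)$ nodes and all degrees are $O(D)$. So we can greedily select $N=\lfloor n^{2/3}\rfloor$ nodes in each group with disjoint out-neighborhoods. Their noise directions are independent and uniform on the sphere. By Wendel (1962), the convex hull of $N$ such vectors misses the origin with probability
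$$2^{1-N}\sum_{k<d}\binom{N-1}{k}=o(1).$$

Hence w.h.p. the convex hull of each group contains a point of $\mathbb R\boldsymbol\mu$ whose multiple is within $o(1)$ of the corresponding limit. The point from the normal group lies between the two points from the anomalous groups. The convex hulls of the two classes therefore intersect. ∎

**Proof of Corollary 2.** Here $\pi=0$, $\ell_0=\ell_1=1/a$, $V_{1,0}=1$, and (C2) holds. A normal node has $u(0)=1$ and $u(1)\sim U_\infty$. Without the oracle, Bayes' rule gives $u_{\bar\sigma}(1)=\mathbb E[U_\infty\mid K]=U_m$. With the oracle, $u_{\bar\sigma}(1)=U_\infty$.

Write $U$ for the relevant variable, and note that $\mathbb EU=1$. Outgoing edges contribute $H_t(1\pm\beta,1)$ to $I_t$, and incoming edges contribute $\mathbb EH_t(U,1)=1-\mathbb EU^t$. Hence $\Gamma=\mathcal I(U)-1/a$, and Theorem 1 gives both critical values.

For $0<t<1$, strict Jensen's inequality gives $\mathbb EU_m^t>\mathbb EU_\infty^t$. The functions maximized in $\mathcal I(U_m)$ vanish at $t=0,1$ and are positive in between, so their maximizers are interior. Therefore $\mathcal I(U_m)<\mathcal I(U_\infty)$. ∎
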